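\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
An Attached Mass Can Replace a Sensor\\ in a Fixed-Gain Observer for a Flexible Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Luenberger observer with fixed gains is considered for a simply supported Euler--Bernoulli beam carrying a mass-spring system and $n$ pointwise strain gauges.
The gauges are placed so as to maximize the error decay rate of the $N$-mode approximation.
For the bare beam, the best rate is of order $N^{-2/n}$.
It is proved that a mass at a badly approximable position changes $n$ in this formula to $n+1/2$ if the gauges must keep a fixed distance from the mass.
If they may approach it, then $n$ changes to $n+1$ for $n\ge2$ and to $3/2$ for $n=1$.
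These orders are exact, apart from logarithmic factors in the case of one or two unrestricted gauges.
For $n\ge4$, they hold for almost every position of the mass.
The least error of the infinite-dimensional observer at a prescribed time, for initial errors in the domain of the generator, is determined up to logarithms under the same assumptions.
\end{abstract}

\section{INTRODUCTION}

A few point sensors cannot see all vibration modes of a flexible structure equally well, because some modes have a node close to every sensor.
Such modes limit the speed of state estimation.
A.~Zuyev and J.~Kalosha~\cite{ZK} constructed an explicit Luenberger observer for a class of oscillating systems and applied it to a beam with an attached body and four strain sensors.
In their simulations, the error decays more slowly for $40$ modes than for $16$, and they expected polynomial decay in the infinite-dimensional case.

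Polynomial convergence of this observer is proved in~\cite{ZK24} for a bounded scalar output, assuming a spectral gap and a power lower bound for the modal output coefficients.
General criteria for nonuniform stability of damped semigroups are given in~\cite{CPSST}.
For a beam with a pointwise feedback, the decay depends on arithmetic properties of the feedback point~\cite{AT00}.
The placement of distributed damping for the first $N$ modes of a string is studied in~\cite{HH}.
Sensor locations on a beam are computed from observability Gramians in~\cite{BAUM}, and a concurrent design of mechanical parameters, regulator, and observer is proposed in~\cite{BRT}.

For sinusoidal modes, the obstruction is Dirichlet's theorem: for any $n$ points, one of the first $N$ modes has size $O(N^{-1/n})$ at all of them.
This order is attained at badly approximable configurations; see~\cite[Proposition~6.6]{AS} for a recent sharp result of this kind on point control of waves.
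The beam in~\cite{ZK} carries a body, so its modes are not sinusoidal.
We ask whether the mere presence of the body allows the same sensors to overcome Dirichlet's bound, and by how much.
We are not aware of earlier work on this question.

We will show that, for fixed gains, the best decay rate of the $N$-mode observer has the form $N^{-2/\nu}$.
The bare beam has $\nu=n$, so $\nu$ can be read as an effective number of gauges.
If the body divides the beam in a badly approximable ratio, the values of $\nu$ are as follows:
\begin{center}
\begin{tabular}{l|ccc}
 & $n=1$ & $n=2$ & $n\ge3$\\ \hline
gauges away from the body & $3/2$ & $5/2$ & $n+1/2$\\
unrestricted gauges & $3/2\,^*$ & $3\,^*$ & $n+1$
\end{tabular}
\end{center}
The upper and lower bounds agree up to constants, and up to logarithms in the starred cases.
The improvement is passive, since it remains when the motion of the body is not measured.
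Our placements depend on $N$.

There are two mechanisms.
First, the body shifts all high wave numbers in the same direction, by at most half of their spacing, and one gauge can exploit the resulting gaps.
Second, the body creates a boundary layer, from which a nearby gauge obtains additional information.

The problem is stated in Section~\ref{sec_model}, and the modes are described in Section~\ref{sec_modes}.
Section~\ref{sec_upper} produces a poorly observed mode for every placement, and Section~\ref{sec_lower} constructs the matching placements.
The main results, Theorems~\ref{th_N} and~\ref{th_T}, are proved in Section~\ref{sec_decay}.
The second one concerns the infinite-dimensional observer.

\section{BEAM MODEL AND OBSERVER}\label{sec_model}

We use the model of~\cite{ZK} in units in which the beam has length $\pi$, unit density, and unit bending stiffness.
A mass $m>0$ on a spring of stiffness $\varkappa\ge0$ is attached at $a=\pi\theta$, $0<\theta<1$.
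The eigenfrequencies $\omega_j=\mu_j^2$, in increasing order, and the modes $W_j\in C^2[0,\pi]$ are defined by
\begin{equation}\label{spectral}
\begin{gathered}
W''''=\mu^4W\;\;(x\ne a),\quad W=W''=0\;\;(x=0,\pi),\\
W'''(a+0)-W'''(a-0)=(m\mu^4-\varkappa)W(a),
\end{gathered}
\end{equation}
with the normalization $\int_0^\pi W_j^2\,dx+mW_j(a)^2=1$.

\begin{assumption}\label{simple}
The eigenfrequencies are simple.
\end{assumption}

This standing assumption is automatic for irrational $\theta$.
Indeed, a multiple eigenspace contains a nonzero $W$ with $W(a)=0$, and such a $W$ is a multiple of $\sin kx$ with $k\in\mathbb N$, $\sin ka=0$.

Write the deflection as $w=\sum q_jW_j$, and put $\xi_j=\omega_jq_j$, $\eta_j=\dot q_j$.
The state $z=(\xi,\eta)\in H=\ell^2\times\ell^2$ satisfies $\dot z=Az+Bu$, where $Az=(\Omega\eta,-\Omega\xi)$ and $\Omega={\rm diag}(\omega_j)$.
The outputs are the displacement $w(a,t)$ and the curvatures $w''(x_s,t)$ at the gauge positions ${\bf x}=(x_1,\dots,x_n)$.
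Thus $y=Cz=\sum c_j\xi_j$, where
$$
c_j=\Bigl(\frac{W_j(a)}{\omega_j},S_j(x_1),\dots,S_j(x_n)\Bigr)^T,\quad S_j=\frac{W_j''}{\omega_j}.
$$
The factor $1/\omega_j$ is not written in~\cite{ZK}, where the normalization of $W_j$ is left free.
We include it so that $y$ is the physical measurement and $\|z\|$ is the energy norm.

Fix a diagonal matrix $\Gamma$ of positive gains.
The observer of~\cite{ZK} is $\dot{\bar z}=A\bar z+Bu+C^T\Gamma(y-C\bar z)$, and its error $e=z-\bar z$ satisfies
\begin{equation}\label{error}
\dot e=\hat Ae,\qquad \hat A=A-C^T\Gamma C.
\end{equation}
The sequence $(c_j)$ is bounded by Lemma~\ref{le_modes} below, but it need not be square summable.
We therefore understand $\hat Ae$ coordinatewise and put $D(\hat A)=\{e\in\ell^1\times\ell^1:\hat Ae\in H\}$.

Let $\hat A_N$ be the truncation of $\hat A$ to the indices $j\le N$. We study the quantities
$$
\alpha_N({\bf x})=-\max{\rm Re}\,{\rm spec}\,\hat A_N,\qquad
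\beta_N({\bf x})=\min_{j\le N}|c_j|
$$
on two sets of placements, with a fixed clearance $d_0\in(0,a/2]$:
$$
{\cal X}=(0,\pi)^n,\quad {\cal X}_0=\{{\bf x}\in{\cal X}:|x_s-a|\ge d_0\text{ for all }s\}.
$$

Put $\chi_j=|\sin ja|$, and write $\theta\in{\cal D}_p$ if $\inf_j j^p\chi_j>0$.
The class ${\cal D}_1$ consists of the badly approximable numbers and contains the quadratic irrationals.
The larger class ${\cal D}_2$ contains almost every number.

The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ may depend on $\theta,m,\varkappa,n,d_0,\Gamma$, but not on $N$, the mode, the time, or the placement.
The number $N$ is assumed large.
We often use the inequalities $|\sin(v+v')|\le|\sin v|+|\sin v'|$, and $\sin v\ge v/4$ for $0\le v\le3\pi/4$.

\section{MODAL ANALYSIS}\label{sec_modes}

For $1\le h\le2$ and real $\phi$, the number $\zeta=1-he^{-i\phi}\sin\phi$ lies in the closed first quadrant, $|\zeta|\asymp1$, and ${\rm Im}\,\zeta=h\sin^2\phi$.
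Hence $\sigma(\phi,h)=\arg\zeta$ is smooth and $\pi$-periodic in $\phi$, and
\begin{equation}\label{sigma}
0\le\sigma\le\frac\pi2,\quad \sigma\asymp\sin^2\phi,\quad \partial_\phi\sigma=|\zeta|^{-2}-1.
\end{equation}
In particular, $\partial_\phi\sigma>-1$ and $|\partial_\phi\sigma|\lesssim|\sin\phi|$.

The characteristic equation of~\eqref{spectral} was studied in~\cite{KZB}.
We need a form of it that remains accurate when $\chi_j$ is small.

\begin{lemma}\label{le_modes}
There is a $J$ such that, for $j\ge J$, the numbers $\mu=\mu_j$, $\phi=\mu a$, and $\sigma_j=\pi(j-\mu)$ satisfy
\begin{equation}\label{shift}
\begin{gathered}
0\le\sigma_j\le\pi/2,\quad \sigma_j\asymp\sin^2\phi\asymp\chi_j^2,\\
\sigma_j=\sigma(\phi,2)+O(1/j),\quad |W_j(a)|/\omega_j\lesssim\chi_j/j^3.
\end{gathered}
\end{equation}
For $0\le x\le a$,
\begin{equation}\label{left}
S_j(x)=b_j\bigl(\sin\mu x+E_j(x)\sin\phi\bigr),\quad |b_j|\asymp1,
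\end{equation}
where $E_j(x)=\tau_j\sinh\mu x/\sinh\mu a$, $0<\tau_j\le1$, and
\begin{equation}\label{layer}
E_j(x)\le e^{-\mu(a-x)},\quad E_j(x)=e^{-\mu(a-x)}+O(1/j).
\end{equation}
For $0\le x\le\pi$,
\begin{equation}\label{anyx}
|S_j(x)|\lesssim|\sin jx|+\chi_j^2+\chi_je^{-j|x-a|}.
\end{equation}
Moreover, for every large real $\mu^*$ there is a $j$ with
\begin{equation}\label{near}
|\mu_j-\mu^*|\lesssim|\sin(\pi\mu^*+\sigma(\mu^*a,2))|+1/\mu^*.
\end{equation}
\end{lemma}

\begin{proof}
Let $W$ solve~\eqref{spectral} with large $\mu$. Put
$$
U=\tfrac12(W-\mu^{-2}W''),\qquad V=\tfrac12(W+\mu^{-2}W'').
$$
These functions are continuous and vanish at $0$ and $\pi$.
Away from $a$, we have $U''=-\mu^2U$ and $V''=\mu^2V$.
At $a$, the derivatives $V'$ and $U'$ jump by $\mu R$ and $-\mu R$, where $R=(m\mu^4-\varkappa)W(a)/(2\mu^3)$.
Hence $V=-Rg/2$, with
$$
g(x)=\frac{2\sinh(\mu\min\{x,a\})\,\sinh(\mu(\pi-\max\{x,a\}))}{\sinh\mu\pi}.
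$$
Note that $0\le g(x)\le e^{-\mu|x-a|}$, and that $1-g(a)$ is exponentially small in $\mu$.
The relation $U(a)=W(a)-V(a)$ gives $R=hU(a)$, where
$$
h=h(\mu)=\Bigl(\frac{2\mu^3}{m\mu^4-\varkappa}+\frac{g(a)}2\Bigr)^{-1}.
$$
For large $\mu$, we have $1<h<2$, $h=2+O(1/\mu)$, and $h'=O(\mu^{-2})$.
Up to a factor, $U=\sin\mu x$ on $[0,a]$, and then on $[a,\pi]$
$$
U=\sin\mu x-h\sin\phi\,\sin\mu(x-a)=|\zeta|\sin(\mu x+\sigma(\phi,h)).
$$
These steps are reversible.
So a large $\mu$ is one of the $\mu_j$ if and only if
$$
\Phi(\mu):=\pi\mu+\sigma(\mu a,h(\mu))\in\pi\mathbb Z .
$$
By~\eqref{sigma}, $\pi-a-O(\mu^{-2})\le\Phi'\lesssim1$.
This proves~\eqref{near} and shows that $\Phi(\mu_j)=\pi(j+j_0)$ for large $j$, with a fixed integer $j_0$.

To find $j_0$, apply the min-max principle to the quotient of $\int(w'')^2dx+\varkappa w(a)^2$ and $\int w^2dx+mw(a)^2$.
The span of $\sin x,\dots,\sin jx$ gives $\mu_j\le j$ when $mj^4\ge\varkappa$.
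On the hyperplane $w(a)=0$ the quotient is that of the bare beam, so $\mu_j\ge j-1$.
Hence $j_0\in\{-1,0\}$.
The value $-1$ would force $\mu_j=j-1$ and $\sin((j-1)a)=0$ for all large $j$, which is impossible.

Thus $\sigma_j=\sigma(\phi,h)\asymp\sin^2\phi$, and also
$$
\sigma_j\asymp\Phi(j)-\Phi(\mu_j)=\sigma(ja,h(j))\asymp\chi_j^2.
$$
The norm of $W=U+V$ is of order one, because $\int U^2dx\asymp1$, $\int V^2dx\lesssim1/\mu$, and $|W(a)|\lesssim|\sin\phi|/\mu$.
The remaining assertions follow from $W''/\mu^2=V-U$, with $\tau_j=hg(a)/2$.
\end{proof}

We also note that every $S_j$ has only finitely many zeros in $[0,a]$.
Indeed, it coincides there with an entire function.
If that function were zero, then $W_j$ would vanish on $[0,a]$, there would be no jump at $a$, and $W_j$ would vanish identically.

\section{POORLY OBSERVED MODES}\label{sec_upper}

By Dirichlet's box principle, for any $\delta,\varepsilon\in(0,1]$ there is a positive multiple $j$ of $J$ such that
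\begin{equation}\label{box}
j\lesssim\delta^{-1}\varepsilon^{-n},\quad \chi_j\le\delta,\quad \max_s|\sin jx_s|\le\varepsilon.
\end{equation}

\begin{lemma}\label{le_upper}
For every $\theta$, we have $\beta_N\lesssim N^{-1/(n+1)}$ on ${\cal X}$.
If $\theta\in{\cal D}_2$, then $\beta_N\lesssim N^{-1/(n+1/2)}$ on ${\cal X}_0$.
If $\theta$ is rational, then $\beta_N\lesssim N^{-1/n}$ on ${\cal X}$.
\end{lemma}

\begin{proof}
In the first case, take $\delta=\varepsilon$ in~\eqref{box}.
In the second, take $\delta=\varepsilon^{1/2}$.
Then $j\gtrsim\varepsilon^{-1/4}$, so that $e^{-jd_0}+\chi_j/j^3\lesssim\varepsilon$.
In the third, take $\delta=1$ and multiply $j$ by the denominator of $\theta$, so that $\chi_j=0$.
In each case,~\eqref{shift} and~\eqref{anyx} give $|c_j|\lesssim\varepsilon$.
If $\varepsilon$ is a sufficiently large multiple of the asserted bound, then $j\le N$.
\end{proof}

For a single gauge, the first bound can be improved.
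We use the following consequence of the nondivergence theorem of Kleinbock and Margulis~\cite[Proposition~3.2 and Theorem~5.2]{KM}.
\emph{For each $\rho\in(0,1/3]$ there is a $\rho'>0$ with this property. If $M(s)$ is a real $3\times3$ matrix, affine in $s$, with $|\det M(s)|=1$, and $I$ is a bounded interval, then at least one of the following holds:}
\begin{itemize}
\item[(A)] \emph{some $k\in\mathbb Z^3\setminus\{0\}$ satisfies $|M(s)k|\le\rho$ on $I$;}
\item[(B)] \emph{some $p\in\mathbb Z^3\setminus\{0\}$ satisfies $|M(s)^{-T}p|\le\rho$ on $I$;}
\item[(C)] \emph{for some $s\in I$, the lattice $M(s)\mathbb Z^3$ has no nonzero vector shorter than $\rho'$.}
\end{itemize}
In case (C), the covering radius of the lattice is bounded in terms of $\rho'$, by Minkowski's second theorem.
The idea of finding rational points near a curve by such estimates comes from~\cite{BDV}.

\begin{lemma}\label{le_single}
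If $n=1$ and $\theta\in{\cal D}_1$, then $\beta_N\lesssim N^{-2/3}\log^3N$ on ${\cal X}$.
\end{lemma}

\begin{proof}
After a reflection of the beam, the gauge is at $x=a-d$, $d\ge0$.
Let $\delta$ be small and $L=\lceil2\log(1/\delta)\rceil$.
It suffices to find a $j\lesssim L\delta^{-3}$ with $|c_j|\lesssim L^2\delta^2$.
All indices below satisfy $j\gtrsim1/\delta$, so the first component of $c_j$ is negligible.
Let $K$ be a large constant.

\emph{Case 1: $d\le\delta^3/K$.}
Apply~\eqref{box} with $\varepsilon=\delta^2$ to the point $a-d/2$.
Then $jd\le1$ and $|\sin(jd/2)|\le2\delta$, so $jd\lesssim\delta$ and $1-E_j(x)\lesssim\delta$.
Since $j-\mu\lesssim\delta^2$, both terms in
$$
\frac{S_j(x)}{b_j}=2\sin\bigl(\mu(a-\tfrac d2)\bigr)\cos\tfrac{\mu d}2-(1-E_j(x))\sin\phi
$$
are $O(\delta^2)$.

\emph{Case 2: $d\ge K\delta^2$.}
Apply~\eqref{box} with $\varepsilon=\delta^2$ to $x$.
Then $|\sin jd|\le2\delta$ and $jd\gtrsim K\delta$, which forces $jd\ge1$.
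By~\eqref{anyx}, $|S_{Lj}(x)|\lesssim L^2\delta^2$.

\emph{Case 3: $\delta^3/K<d<K\delta^2$.}
The function $f(v)=\sigma(\pi v,2)/\pi$ is $1$-periodic and nonconstant, so $f'$ takes all values in an interval $I=[-s_0,s_0]$, $s_0>0$.
For $k=(k_0,k_1,k_2)$, put $X=k_0a/x-k_1$, $Y=k_0\pi/x-k_2$, and
$$
M(s)k=\bigl(\delta^3k_0,\;X/\delta,\;(Y+sX)/\delta^2\bigr).
$$
Then $\det M(s)=1$, and
$$
M(s)^{-T}p=\Bigl(\frac{p_0x+p_1a+p_2\pi}{x\delta^3},\;\delta(sp_2-p_1),\;-\delta^2p_2\Bigr).
$$

We first exclude (B) for a small $\rho$ depending on $K$.
It would give $|p|\lesssim\rho/\delta$ and $|p_0x+p_1a+p_2\pi|\lesssim\rho\delta^3$, hence
$$
|(p_0+p_1)a+p_2\pi|\lesssim K\rho\delta .
$$
If $p_0+p_1\ne0$, the left side is $\gtrsim\delta/\rho$, a contradiction.
So $p_1=-p_0$ and $p_2=0$.
But then $|p_0|d\lesssim\rho\delta^3$, so $|p_0|\lesssim K\rho$ and $p=0$.

If (A) holds, then $0<|k_0|\le\delta^{-3}$ and $|X|+|Y|\lesssim\delta^2$.
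We have $k_2x=\pi k_0-xY$ and $k_2a=\pi k_1+\pi X-aY$.
Hence $j=|k_2|$ satisfies $1\le j\lesssim\delta^{-3}$ and $|\sin jx|+\chi_j\lesssim\delta^2$, and~\eqref{anyx} applies.

If (C) holds, choose $v$ with $f'(v)=s$.
The bound on the covering radius yields a $k\in\mathbb Z^3$ with
\begin{gather*}
\delta^3k_0=KL+O(1),\qquad X-v=O(\delta),\\
Y+f(v)+s(X-v)=O(\delta^2).
\end{gather*}
By Taylor's formula, $Y+f(X)=O(\delta^2)$.
For $\mu^*=k_0\pi/x$, we have
$$
\pi\mu^*+\sigma(\mu^*a,2)=\pi(k_2+Y+f(X)),
$$
so~\eqref{near} gives a $\mu_j=\mu^*+O(\delta^2)$.
Then $|\sin\mu_jx|\lesssim\delta^2$ and $\mu_jd\ge L-O(1)$.
By~\eqref{left} and~\eqref{layer}, $|S_j(x)|\lesssim\delta^2$.
\end{proof}

\section{PLACEMENT OF THE GAUGES}\label{sec_lower}

The first gauge is put slightly to the left of a point $\pi/q$, which is a node of infinitely many modes of the bare beam.
The offset of the gauge and the shift $\sigma_j$ then have the same sign and cannot cancel.

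\begin{lemma}\label{le_one}
Let $\theta\in{\cal D}_2$.
There is an integer $q>2\pi/a$, independent of $N$, such that $x_1=\frac\pi q\bigl(1-\frac1{4N}\bigr)$ satisfies
$$
|S_j(x_1)|\gtrsim\chi_j^2+j/N,\qquad 1\le j\le N.
$$
\end{lemma}

\begin{proof}
For $J\le j\le N$, we have $q\mu x_1=\pi j-(\sigma_j+\frac{\pi\mu}{4N})$, and the expression in parentheses lies in $[0,3\pi/4]$. Hence
$$
q|\sin\mu x_1|\ge\tfrac14\bigl(\sigma_j+\tfrac{\pi\mu}{4N}\bigr).
$$
Since $x_1<a/2$ and $\sinh$ is convex on $[0,\infty)$,
$$
qE_j(x_1)\le\frac{2\pi}a\,\frac{\sinh(\mu a/2)}{\sinh\mu a}\le\frac{2\pi}a\,e^{-\mu a/2}.
$$
As $\sigma_j\gtrsim j^{-4}$, this is at most $\sigma_j/8$ for $j\ge J_1$, where $J_1\ge J$ depends on neither $q$ nor $N$.
For these $j$, the assertion follows from~\eqref{left}.
Now fix $q$ so large that no $S_j$ with $j<J_1$ vanishes in $(0,\pi/q]$.
These functions are bounded away from zero on $[\pi/(2q),\pi/q]$, which contains $x_1$.
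\end{proof}

The next two gauges replace $\chi_j^2$ by $\chi_j$.
One of them lies close to the body, and the other serves as a reference that separates the boundary layer from the oscillating part of the mode.

\begin{lemma}\label{le_three}
Let $\theta\in{\cal D}_2$, let $Q$ be a large integer, and $N\ge Q^8$.
Put $r=Q^2/N$ and $d=(Q^2+1)r$.
Take $x_1$ from Lemma~\ref{le_one}, $x_2=(a-d+Qr)/2$, and $x_3=a-d$. Then
$$
\max_{s\le3}|S_j(x_s)|\gtrsim\min\{Q^{-2},\,\chi_j+jd\},\qquad 1\le j\le N.
$$
\end{lemma}

\begin{proof}
Denote the left side by $\varepsilon$.
We may assume that $\varepsilon\le\lambda^2Q^{-2}$, where $\lambda$ is a small constant on which the implied constants below do not depend.
Lemma~\ref{le_one} gives
$$
\chi_j\lesssim\lambda/Q,\qquad \mu r\lesssim\lambda^2,\qquad j^{-4}\lesssim\varepsilon.
$$
In particular, $j$ is large and $E_j(x_2)\le e^{-\mu a/2}\lesssim\varepsilon$.
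Formula~\eqref{left} at $x_2$ and $x_3$ yields
\begin{equation}\label{pair}
\begin{gathered}
|\sin(\phi-\mu d+\mu Qr)|\lesssim\varepsilon,\\
|\sin(\phi-\mu d)+E_j(x_3)\sin\phi|\lesssim\varepsilon.
\end{gathered}
\end{equation}
Consequently,
\begin{equation}\label{scales}
|\sin\mu d|\lesssim\varepsilon+\chi_j,\qquad |\sin\mu Qr|\lesssim\varepsilon+\chi_je^{-\mu d}.
\end{equation}
Since $r=d-Q\cdot Qr$ and $\mu r\le1$, it follows that
$$
\mu r\lesssim|\sin\mu d|+Q|\sin\mu Qr|\lesssim\lambda(Q^{-1}+e^{-\mu d}).
$$
If $\mu Qr>1$, then $\mu d>Q$, and the last estimate gives $\mu Qr\lesssim\lambda$, a contradiction.
So $\mu Qr\le1$, and~\eqref{scales} improves this to $\mu Qr\lesssim\lambda/Q$.
Hence $\mu d\lesssim\lambda$, and so $\mu d\le1$.

It follows that $E_j(x_3)\gtrsim1$ and, by~\eqref{scales}, $\mu d\lesssim\varepsilon+\chi_j$.
Returning to~\eqref{pair}, we obtain
$$
\chi_j\lesssim\varepsilon+\mu Qr\le\varepsilon+\mu d/Q\lesssim\varepsilon+\chi_j/Q.
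$$
For large $Q$, this gives $\chi_j\lesssim\varepsilon$, and then $jd\lesssim\varepsilon$.
\end{proof}

Two gauges achieve the corresponding gain with a logarithmic loss.

\begin{lemma}\label{le_two}
If $\theta\in{\cal D}_1$, there are $x_1,x_2\in(0,a)$ with
$$
\max_{s\le2}|S_j(x_s)|\gtrsim N^{-1/3}(\log N)^{-3},\qquad 1\le j\le N.
$$
\end{lemma}

\begin{proof}
Choose a continued fraction convergent $P/Q<\theta$ with $8N\le Q^3\lesssim N$.
For parameters $\lambda_1,\lambda_2\in[1/Q,2/Q]$ and the integer $q$ of Lemma~\ref{le_one}, put
$$
d=\frac{a-\pi P/Q}{1+\lambda_2},\quad x_2=a-d,\quad x_1=\frac{\pi-x_2-\lambda_1d}q .
$$
Then $d\asymp Q^{-2}$, $\lambda_1Nd\le\pi/4$, and $x_2=\pi P/Q+\lambda_2d$.
Let $L=2\log Q$ and $\varepsilon=1/(QL^3)$.
Suppose that $|S_j(x_1)|,|S_j(x_2)|\le\varepsilon$ for some $j\le N$.
We show that this confines $(\lambda_1,\lambda_2)$ to a set of area $o(Q^{-2})$, which proves the lemma.

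Since $x_1\to(\pi-a)/q$ as $N\to\infty$, the choice of $q$ excludes $j<J$.
Put $v=\mu d\asymp j/Q^2$ and $\psi=\mu x_2=\phi-v$. By~\eqref{left},
\begin{equation}\label{sigA}
|\sin\psi+E_j(x_2)\sin\phi|\lesssim\varepsilon.
\end{equation}
As $E_j\ge0$, this implies $1/j\lesssim\chi_j\lesssim\varepsilon+v$.
Hence $j\gtrsim Q$, $v\gtrsim1/Q$, $\chi_j\lesssim v$, and $E_j(x_1)\lesssim\varepsilon$.
From $q\mu x_1=\pi j-\sigma_j-\psi-\lambda_1v$, we then get
\begin{equation}\label{sigB}
|\sin(\psi+\sigma_j+\lambda_1v)|\lesssim\varepsilon.
\end{equation}

If $v\le1$, then~\eqref{sigB} gives $|\sin\psi|\lesssim\varepsilon+v^2+v/Q$.
By~\eqref{sigA}, the same bound holds for $|\sin\phi|$, and therefore for $v=\phi-\psi$.
Since $\varepsilon=o(v)$, we conclude that $v\ge v_0$ for a constant $v_0>0$.
If $v\ge L$, then $|\sin\psi|\lesssim\varepsilon$ and $L/Q\le\sigma_j+\lambda_1v\le3\pi/4$, contrary to~\eqref{sigB}.

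Thus $v_0\le v\le L$, and $1/j\lesssim Q^{-2}\lesssim\varepsilon$. Define
$$
\Psi(v)=\arg(1+e^{-v-iv}),\qquad \Sigma(v)=\sigma(v+\Psi(v),2).
$$
By~\eqref{layer} and~\eqref{sigA}, $\psi=\Psi+O(\varepsilon)$ modulo $\pi$, and so $\sigma_j=\Sigma+O(\varepsilon)$.
Now~\eqref{sigB} and the identities
$$
\psi+\sigma_jx_2/\pi=jx_2=\pi jP/Q+\lambda_2jd
$$
give
\begin{equation}\label{param}
\begin{gathered}
\Psi(v)+\Sigma(v)+\lambda_1v\in\pi\mathbb Z+O(\varepsilon),\\
\Psi(v)+\theta\Sigma(v)-\lambda_2v\in(\pi/Q)\mathbb Z+O(\varepsilon).
\end{gathered}
\end{equation}

Up to positive factors of order one, $e^{i(v+\Psi)}$ equals $e^{iv}+e^{-v}$, and $e^{i(v+\Psi+\Sigma)}$ equals $e^{iv}+e^{-v}-2\sin v$. Hence
\begin{gather*}
|\sin(\Psi+\Sigma)|\asymp|\sin v|\,|2\sin v-e^{-v}|,\\
|\Psi'|+|\Sigma'|\lesssim e^{-v}+|\sin v|.
\end{gather*}
By~\eqref{param}, the product in the first line is $O(\Delta)$, where $\Delta=L/Q$.
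Its larger factor is at least $e^{-v}/3$, so its smaller factor is $O(\min\{\Delta e^v,\sqrt\Delta\})$.
Each of the functions $\sin v$ and $2\sin v-e^{-v}$ has $O(L)$ zeros in $[0,L+1]$, and its derivative has modulus at least $1/2$ wherever the function has modulus at most $1/10$.
Therefore $v$ lies in one of $O(L)$ intervals, independent of $\lambda_1,\lambda_2$, each centered at a zero $v_*$ and of length $O(\min\{\Delta e^{v_*},\sqrt\Delta\})$.

On such an interval, $|\Psi'|+|\Sigma'|\lesssim e^{-v_*}+\sqrt\Delta$, so the curve $v\mapsto(\Psi,\Sigma,v/Q)$ has length $O(\Delta)$.
Cut all these arcs into a total of $O(L\Delta/\varepsilon)$ pieces of length at most $\varepsilon$.
On each piece, $v$ in~\eqref{param} may be replaced by a fixed value $\bar v\ge v_0$.
Each of $\lambda_1,\lambda_2$ is then confined to $O(\bar v)$ intervals of length $O(\varepsilon/\bar v)$.
The total area is $O(L\Delta\varepsilon)=O(Q^{-2}/L)$, as required.
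\end{proof}

The remaining gauges are used for the modes missed by these constructions.

\begin{lemma}\label{le_rest}
(i) For $1\le n'\le n$ and any nonempty finite set ${\cal B}\subset\mathbb N$, there are $n'$ points $x_s\in(0,a/2)$ such that $\max_s|S_j(x_s)|\gtrsim(\#{\cal B})^{-1/n'}$ for all $j\in{\cal B}$.

(ii) If $\theta\in{\cal D}_2$, $0<\delta\le1$, and $M\ge\delta^{-2}$, then the number of $j\le M$ with $\chi_j\le\delta$ is $O(\delta M)$.
\end{lemma}

\begin{proof}
(i) For large $j$, both $E_j$ and $E_j'/\mu$ are at most $1/10$ on $(0,a/2)$.
Thus $|S_j/b_j|\le1/10$ is possible only on the $O(\mu)$ intervals where $|\sin\mu x|\le1/5$, and there $|S_j'/b_j|\ge\mu/2$.
Fix a compact interval $I\subset(0,a/2)$ on which the finitely many other $S_j$ have no zeros.
Then $\{x\in I:|S_j(x)|\le\varepsilon\}$ has measure $O(\varepsilon)$ for all $j$ and $\varepsilon$.
The points of $I^{n'}$ with $\max_s|S_j(x_s)|\le\varepsilon$ for some $j\in{\cal B}$ form a set of measure $O(\varepsilon^{n'}\#{\cal B})$.
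This set does not cover $I^{n'}$ if $\varepsilon$ is a small multiple of $(\#{\cal B})^{-1/n'}$.

(ii) Choose coprime $P,Q$ with $1\le Q\le\delta^{-2}$ and $|Q\theta-P|\le\delta^2$.
Since $\theta\in{\cal D}_2$, we have $Q\gtrsim1/\delta$.
For $Q$ consecutive values of $j$, the points $j\theta$ lie, modulo one, within $\delta^2$ of distinct points of a grid of step $1/Q$.
So $O(\delta Q)$ of these values satisfy $\chi_j\le\delta$.
It remains to cover $[1,M]$ by $O(M/Q)$ such blocks.
\end{proof}

\section{OBSERVATION ERROR CONVERGENCE}\label{sec_decay}

We now pass from $\beta_N$ to the error dynamics.
The methods are known: decay is derived from undamped observability as in~\cite{AT01}, and part (iii) below corresponds to~\cite[Proposition~3.3]{ZK24}.
We include the proof because $C$ is unbounded and the constants must be uniform in $N$ and ${\bf x}$.

\begin{lemma}\label{le_dyn}
The operator $\hat A$ is invertible and generates a contraction semigroup on $H$. Moreover:

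(i) $\alpha_N\gtrsim\beta_N^2$;

(ii) $\|e^{T\hat A}\hat A^{-1}\|\lesssim\exp(-c\beta_N^2T)+N^{-2}$ for $T\ge0$, with a constant $c>0$;

(iii) if $j\le N$ and $|c_j|$ is small enough, then each of $\hat A$ and $\hat A_N$ has an eigenvalue $i\omega_j+O(|c_j|^2)$.
\end{lemma}

\begin{proof}
For $e=(\xi,\eta)$, introduce $e_{\pm j}=(\xi_j\mp i\eta_j)/\sqrt2$, and put $\omega_{-j}=-\omega_j$, $\tilde c_{\pm j}=\Gamma^{1/2}c_j/\sqrt2$.
System~\eqref{error} becomes
\begin{equation}\label{complex}
\dot e_k=i\omega_ke_k-\tilde c_k^T\tilde y,\qquad \tilde y=\sum\nolimits_k\tilde c_ke_k.
\end{equation}
We have $|\tilde c_k|\lesssim1$.
By Assumption~\ref{simple} and~\eqref{shift}, $|\omega_k-\omega_{k'}|\gtrsim(k-k')^2$.
Hence the series
$$
G(\lambda)=\sum\nolimits_k\frac{\tilde c_k\tilde c_k^T}{\lambda-i\omega_k}
$$
converges absolutely, and its partial sums are uniformly bounded on the line ${\rm Re}\,\lambda=1$.

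On $D(\hat A)$, we have ${\rm Re}\langle\hat Ae,e\rangle=-|\tilde y|^2$.
For $\lambda\ge0$, the equation $(\lambda-\hat A)e=f$ is equivalent to
$$
e_k=\frac{f_k-\tilde c_k^T\tilde y}{\lambda-i\omega_k},\qquad
(I+G(\lambda))\tilde y=\sum\nolimits_k\frac{\tilde c_kf_k}{\lambda-i\omega_k}.
$$
Since $G(\lambda)\ge0$, it has a unique solution in $D(\hat A)$.
Thus $\|\hat A^{-1}\|\lesssim1$, and the Lumer--Phillips theorem applies.

Let $e(0)\in D(\hat A)$ and ${\cal W}(t)=\|e(t)\|^2$, so that $\dot{\cal W}=-2|\tilde y|^2$.
Fix $T_0$ greater than $2\pi$ divided by the least gap of $(\omega_k)$.
Ingham's inequality~\cite{I} for $\tilde y_0(t)=\sum\tilde c_ke_k(0)e^{i\omega_kt}$ reads
\begin{equation}\label{ingham}
\int_0^{T_0}|\tilde y_0|^2dt\asymp\sum\nolimits_k|\tilde c_k|^2|e_k(0)|^2.
\end{equation}
By variation of constants in~\eqref{complex}, $\tilde y_0-\tilde y$ is a pointwise limit of convolutions of $\tilde y$ whose transfer functions are the partial sums of $G$.
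Plancherel's theorem and Fatou's lemma give $\|\tilde y_0\|\lesssim\|\tilde y\|$ in $L^2(0,T_0)$.
After a shift of time, we obtain
\begin{equation}\label{low}
\beta_N^2\sum_{|k|\le N}|e_k(t)|^2\lesssim{\cal W}(t)-{\cal W}(t+T_0).
\end{equation}
The same argument applies to $\hat A_N$.
Taking its eigenvectors as initial data proves (i).

Now let $\|\hat Ae(0)\|\le1$.
Then $\|\hat Ae(t)\|\le1$, and~\eqref{complex} gives $\sum_{|k|>N}|e_k|^2\lesssim N^{-4}+|\tilde y|^2$.
Together with~\eqref{low}, this yields
$$
\beta_N^2{\cal W}(t)\lesssim{\cal W}(t)-{\cal W}(t+T_0)-\dot{\cal W}(t)+\beta_N^2N^{-4}.
$$
Integrate over $[t,t+T_0]$. Since ${\cal W}$ is nonincreasing,
$$
\beta_N^2{\cal W}(t+2T_0)\lesssim{\cal W}(t)-{\cal W}(t+2T_0)+\beta_N^2N^{-4}.
$$
Iteration from ${\cal W}(0)\lesssim1$ proves (ii).

Finally, let $G_j$ be $G$ without the term $k=j$.
The matrix $G_j(i\omega_j)$ is skew-Hermitian, and $G_j'$ is uniformly bounded near $i\omega_j$.
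So $\|(I+G_j)^{-1}\|\le2$ on a disc of fixed radius about $i\omega_j$.
For small $|c_j|$, the map
$$
\lambda\mapsto i\omega_j-\tilde c_j^T(I+G_j(\lambda))^{-1}\tilde c_j
$$
sends the disc $|\lambda-i\omega_j|\le2|\tilde c_j|^2$ into itself and has a fixed point $\lambda$.
Put $\tilde y=(I+G_j(\lambda))^{-1}\tilde c_j$, $e_j=1$, and $e_k=-\tilde c_k^T\tilde y/(\lambda-i\omega_k)$ for $k\ne j$.
Then $\hat Ae=\lambda e$.
The proof for $\hat A_N$ is the same.
\end{proof}

\begin{theorem}\label{th_N}
Let Assumption~\ref{simple} hold, and let $\Gamma$ be fixed. Then
$$
\sup_{{\bf x}\in{\cal Y}}\alpha_N({\bf x})\asymp N^{-2/\nu}\quad\text{as}\;N\to\infty
$$
in each of the following cases:
\begin{itemize}
\item[(a)] $\nu=n$ and ${\cal Y}={\cal X}$ or ${\cal X}_0$, if $\theta$ is rational;
\item[(b)] $\nu=n+\frac12$ and ${\cal Y}={\cal X}_0$, if $\theta\in{\cal D}_1$ and $n\ge1$, or if $\theta\in{\cal D}_2$ and $n\ge2$;
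\item[(c)] $\nu=n+1$ and ${\cal Y}={\cal X}$, if $\theta\in{\cal D}_1$ and $n\ge3$, or if $\theta\in{\cal D}_2$ and $n\ge4$.
\end{itemize}
The same relation holds within a factor $\log^6N$ in the case
\begin{itemize}
\item[(d)] ${\cal Y}={\cal X}$ and $\theta\in{\cal D}_1$, with $\nu=\frac32$ for $n=1$ and $\nu=3$ for $n=2$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{le_upper}, $\beta_N\to0$ uniformly on ${\cal X}$.
Hence Lemma~\ref{le_dyn} gives $\alpha_N\asymp\beta_N^2$, and it suffices to compare $\sup_{\cal Y}\beta_N$ with $\varepsilon=N^{-1/\nu}$.
The upper bounds are Lemmas~\ref{le_upper} and~\ref{le_single}.
We prove the lower bounds.

(a) Apply Lemma~\ref{le_rest}(i) to ${\cal B}=\{1,\dots,N\}$.

(b) Take $x_1$ from Lemma~\ref{le_one}.
If $n=1$, then $|S_j(x_1)|\gtrsim j^{-2}+j/N\gtrsim N^{-2/3}$.
If $n\ge2$, then $|S_j(x_1)|\gtrsim\varepsilon$ for all $j\le N$ outside the set
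$$
{\cal B}=\{j\le\varepsilon N:\chi_j\le\varepsilon^{1/2}\}.
$$
Here $\varepsilon N=\varepsilon^{1/2-n}\ge\varepsilon^{-1}$, so $\#{\cal B}\lesssim\varepsilon^{-(n-1)}$ by Lemma~\ref{le_rest}(ii).
By Lemma~\ref{le_rest}(i), the other $n-1$ gauges can be placed so that $|c_j|\gtrsim\varepsilon$ on ${\cal B}$.
All gauges lie in $(0,a/2)$, so ${\bf x}\in{\cal X}_0$.

(c) Apply Lemma~\ref{le_three} with $Q=\lfloor\varepsilon^{-1/2}\rfloor$, so that $d\asymp1/(\varepsilon^2N)$.
If $n=3$, then $\chi_j+jd\gtrsim1/j+j\varepsilon^2\gtrsim\varepsilon$.
If $n\ge4$, the first three gauges give $|c_j|\gtrsim\varepsilon$ for all $j\le N$ outside the set
$$
{\cal B}=\{j\le\varepsilon^3N:\chi_j\le\varepsilon\}.
$$
Here $\varepsilon^3N=\varepsilon^{2-n}\ge\varepsilon^{-2}$, so $\#{\cal B}\lesssim\varepsilon^{-(n-3)}$, and Lemma~\ref{le_rest}(i) places the other $n-3$ gauges.

(d) Use (b) for $n=1$ and Lemma~\ref{le_two} for $n=2$.
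\end{proof}

For the bare beam with $n$ gauges, $S_j=\pm\sqrt{2/\pi}\,\sin jx$, and the proof of (a) gives $\nu=n$.
In case (c), the beam with the body and $n$ gauges therefore has the same optimal order as the bare beam with $n+1$ gauges.
None of our lower bounds for $\beta_N$ uses the output $w(a,t)$, so all results remain valid without it.
By~\eqref{ingham}, the least eigenvalue of the $N$-mode observability Gramian on $[0,T_0]$ is comparable to $\beta_N^2$.
Theorem~\ref{th_N} thus also gives the optimal order of this eigenvalue.

\begin{theorem}\label{th_T}
Under the assumptions of Theorem~\ref{th_N}, in cases (a)--(c),
$$
T^{-\nu}\lesssim\inf_{{\bf x}\in{\cal Y}}\|e^{T\hat A}\hat A^{-1}\|\lesssim\Bigl(\frac{\log T}T\Bigr)^{\nu}\quad\text{as}\;T\to\infty.
$$
In case (d), the infimum equals $T^{-\nu}$ within a power of $\log T$.
\end{theorem}

\begin{proof}
Consider cases (a)--(c), and let $N=\lceil T^{\nu/2}\rceil$.
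Every ${\bf x}\in{\cal Y}$ admits a $j\le N$ with $|c_j|^2\lesssim1/T$.
The eigenvalue $\lambda$ from Lemma~\ref{le_dyn}(iii) gives
$$
\|e^{T\hat A}\hat A^{-1}\|\ge|e^{\lambda T}/\lambda|\gtrsim N^{-2}\gtrsim T^{-\nu}.
$$
For the upper bound, let $N=\lfloor(T/(K\log T))^{\nu/2}\rfloor$ with a large constant $K$.
The placement from the proof of Theorem~\ref{th_N} has $\beta_N^2T\gtrsim K\log T$, and Lemma~\ref{le_dyn}(ii) applies.
In case (d), use $N\asymp T^{\nu/2}(\log T)^{12}$ for the lower bound and $N\asymp T^{\nu/2}(\log T)^{-12}$ for the upper bound.
\end{proof}

\section{CONCLUSIONS}

A passive body at a suitable irrational position improves the order of the best convergence rate of the fixed-gain observer, however small its positive mass is.
With four gauges, the number used in~\cite{ZK}, the optimal rate is of order $N^{-1/2}$ for the bare beam.
For almost every position of the body, it becomes $N^{-4/9}$ with a clearance around the body and $N^{-2/5}$ without one.
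A rational position does not improve the order.

These statements are asymptotic and concern ideal point gauges on an Euler--Bernoulli beam.
The placements depend on the number of modes $N$ or on the time $T$.
We have not decided whether a single placement can improve on the exponent $\nu=n$ for all large $N$ at once.
It also remains open whether the logarithmic factors in case (d) and in Theorem~\ref{th_T} are necessary.

\end{document}
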